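# Critical nonlinearity for distributed convex optimization under white, stationary and bounded-power noise over a digraph

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how nonlinear the agents of a network can be if they must stay near the minimizer of a sum of smooth strongly convex costs while all their readings are noisy. The agents are scalar, know their drifts $g_i$, and have unconstrained inputs. Under white sensor noise of intensity $R$, the critical slope for drifts of at most cubic growth is $g'(x)\sim x^2/(2R)$. In particular, let $g(x)=Kx^3+ax$ with $K,a\ge0$, and let the initial states be Gaussian. If $6KR>1$, the closed loop blows up almost surely under every algorithm. If $6KR<1$, a distributed algorithm keeps the time-averaged mean-square error finite. As the plant noise vanishes, the optimal error then tends to $6KR\,x^{*2}+2Ra/(1-6KR)$, where $x^*$ is the minimizer. Noise of finite power with piecewise continuous paths behaves differently. If it is strictly stationary, exponential noise-to-state stability of the agents' states in the second moment is achievable for every $C^1$ drift. If only its mean power is bounded, no deterministic algorithm achieves this when $g'(x)\to+\infty$ as $|x|\to\infty$.

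**Keywords** distributed optimization, capability of feedback, white noise, stationary process, noise-to-state stability

## 1 Introduction

In the distributed optimization problem (DOP), $n$ agents exchange messages over a graph in order to steer their states to the solution $x^*$ of

$$\min_{x\in\mathbb R}\ \sum_{i=1}^n f_i(x). \tag{1}$$

Continuous-time algorithms for integrator agents were developed in [1, 2], and their noise-to-state (NOS) stability under white noise was studied in [3]. Noisy links remain an active subject [4]. Nonlinear agents with disturbances generated by an exosystem were treated in [5]. Wang, Wang, Wu and Wang [6] combined nonlinear agents with random noise in the dynamics, computations and links. They argued that a stationary process of finite power is a better model than white noise. Within the framework of [7], they gave a sufficient condition for NOS stability of Lipschitz agents and reduced the error bound by a grid search. This raises three questions. Which nonlinear agents can be handled by any algorithm at all? What is the smallest possible second moment of the error? Does the noise model change the answers?

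Sharp limits on the capability of feedback are known for uncertain discrete-time systems [8–10]. Bounded sensor disturbances in continuous time were studied in [11, 12]. For linear plants, the signal-to-noise ratio [13] and the sensing information [14] needed for stabilization have been investigated. For nonlinear plants, the channel capacity must be at least the mean rate of volume expansion [15, 16]. The information carried by a Gaussian sensor is given by Duncan's formula [17], which was applied to filtering and control in [18, 19]. Our white-noise lower bounds rest on this known balance between expansion and information. To our knowledge, however, neither a critical nonlinearity under white sensor noise nor a controller that works up to it has been found before.

Our contributions concern scalar agents with known drifts $g_i$, additive noise and unconstrained inputs.

First, under white sensor noise of intensity $R_i$ and initial states with positive densities, no algorithm prevents blow-up if $\liminf_{|x|\to\infty}g_i'(x)/x^2>1/(2R_i)$ for some agent. If all the upper limits are below this value and the drifts grow at most cubically, a distributed algorithm has finite time-averaged error (Theorem 1).

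Second, we find the optimal time-averaged error exactly for nondecreasing cubic drifts when the plant noise is zero or tends to zero (Theorem 2). For $g(x)=Kx^3+ax$ with $K,a\ge0$ and $6KR<1$, it is

$$6KR\,x^{*2}+\frac{2Ra}{1-6KR}. \tag{2}$$

Third, under strictly stationary noise with finite power and piecewise continuous paths, every $C^1$ drift can be handled (Theorem 3).

Finally, under a mean-power bound alone, slopes that are bounded above can be handled, whereas slopes tending to $+\infty$ defeat every deterministic algorithm (Theorem 4).

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $1_n$ for the vector of ones, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The positive constants $C$ and $c$ may change from line to line. A *quadratic* is a real polynomial of degree at most two. Girsanov's theorem, optional projections, the Bayes formula and the continuity of Brownian martingales are used as in [20, 21].

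We also use Wiener's dominated ergodic theorem [22]: every nonnegative, measurable, strictly stationary process $\nu$ satisfies
$$\mathrm E\sup_{s<t}\Big(\frac1{t-s}\int_s^t\nu\Big)^2\le C\,\mathrm E\,\nu(0)^2 .$$

### 2.2 Graph theory

The agents communicate over a weighted digraph $\mathcal G$ with Laplacian $\mathcal L$. If $\mathcal G$ is strongly connected and weight-balanced, then $\mathcal L1_n=0$ and $1_n^{\mathrm T}\mathcal L=0$, and the eigenvalues of $\mathcal L$ on $1_n^\perp$ have positive real parts.

### 2.3 Problem formulation

Agent $i$ has state $x_i\in\mathbb R$, input $u_i$ and sensor reading $y_i$, with

$$\dot x_i=g_i(x_i)+u_i+\sigma_i^0,\qquad y_i=x_i+\sigma_i^1 . \tag{3}$$

It knows $g_i\in C^1(\mathbb R)$. It can evaluate $\nabla f_i$ at a point of its choice, and it receives messages from its in-neighbors. Both operations are corrupted by additive noise. The vector $\sigma$ collects all the noises.

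**Assumption 1.** The digraph $\mathcal G$ is strongly connected and weight-balanced.

**Assumption 2.** Each $f_i$ is strongly convex with Lipschitz gradient, and a bound $|x^*|\le D$ is known.

These assumptions hold throughout. We compare three noise models.

- **(W)** The components of $\sigma$ are independent white noises. The plant noise $\sigma_i^0$ has known intensity $q\ge0$, and the sensor noise $\sigma_i^1$ has known intensity $R_i>0$. The initial states are independent of each other and of $\sigma$. Each has a finite mean and a known, bounded, everywhere positive density.
- **(P)** The paths of $\sigma$ are piecewise continuous, and $S=\sup_t\mathrm E|\sigma(t)|^2<\infty$. The initial states are deterministic.
- **(S)** Model (P) holds, and $(\sigma(t))_{t\in\mathbb R}$ is strictly stationary.

An *algorithm* is a causal rule that defines a unique closed-loop solution up to a lifetime $\zeta\le\infty$. *Blow-up* means $\zeta<\infty$. Our negative results allow centralized algorithms. They use only that $x_i$ affects the network through $y_i$ alone. Thus $\int_0^tu_i$ is continuous for $t<\zeta$ and is a measurable nonanticipating function of $Y_i=\int y_i$ and of the remaining data $\omega_i$. These data comprise the other initial states, all noises except $\sigma_i^1$, and any randomization. Under (W), $\omega_i$ is independent of $(x_i(0),\sigma_i^1)$.

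Under (W), the error of agent $i$ is

$$J_i=\limsup_{T\to\infty}\frac1T\int_0^T\mathrm E\,(x_i(t)-x^*)^2\,\mathrm dt, \tag{4}$$

with $J_i=\infty$ if $\mathrm P(\zeta<\infty)>0$.

**Remark 1.** Unlike [6], model (3) has no zero dynamics, unknown parameters or state-dependent noise gains, and the controllers' internal arithmetic is exact. These simplifications strengthen the negative results and restrict the positive ones. No bound on control effort is imposed or claimed.

The positive results separate the computation of a reference from its tracking, as in [23]. The reference $r=(r_1,\dots,r_n)$ is generated by a proportional-integral scheme of the type used in [1, 2, 6]:

$$\dot r=\alpha(t)\big[-\chi\nabla F(r)-2\mathcal Lr-\mathcal Lz+n_1\big],\qquad \dot z=\alpha(t)\big[\mathcal Lr+n_2\big]. \tag{5}$$

Here $F(r)=\sum_if_i(r_i)$, the initial values are deterministic, and $n_1,n_2$ are linear combinations of the gradient and link noises.

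## 3 Stability analysis and critical nonlinearities

**Definition 1.** Under (P) or (S), an algorithm achieves *exponential NOS stability in the second moment* if $\zeta=\infty$ almost surely and

$$\mathrm E\,(x_i(t)-x^*)^2\le C_0\mathrm e^{-\lambda t}+CS\qquad\text{for all }i\text{ and }t\ge0 . \tag{6}$$

The constants $C_0,C,\lambda>0$ must be independent of the noise, and only $C_0$ may depend on the initial states.

**Lemma 1.** Let $\chi>0$ be sufficiently small. Under (P) with $\alpha=1$, there is $\lambda\in(0,1]$ such that

$$|r(t)-x^*1_n|\le C_0\mathrm e^{-\lambda t}+C\int_0^t\mathrm e^{-\lambda(t-s)}|\sigma(s)|\,\mathrm ds. \tag{7}$$

Under (W) with $\alpha=(1+t)^{-1/2}$, we have $\mathrm E|r(t)-x^*1_n|^2\to0$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $1_n^\perp$, and solve $\mathcal Lz^*=-\chi\nabla F(x^*1_n)$. Put $\bar r=1_n^{\mathrm T}r/n-x^*$ and $d=(\Pi r,\Pi(z-z^*))$. Without noise and with $\alpha=1$,
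$$\bar r\dot{\bar r}\le-c\chi\bar r^2+C\chi|\bar r||d|,\qquad |\dot d-Ad|\le C\chi(|\bar r|+|d|),$$
where
$$A=-\begin{bmatrix}2&1\\-1&0\end{bmatrix}\otimes\mathcal L|_{1_n^\perp}.$$
The $2\times2$ matrix has the double eigenvalue $1$, so $A$ is Hurwitz. Let $A^{\mathrm T}P+PA=-I$. For small $\chi$, the form $\mathcal V=\bar r^2+d^{\mathrm T}Pd$ satisfies $\dot{\mathcal V}\le-2\lambda\mathcal V$.

With noise, $\frac{\mathrm d}{\mathrm dt}\sqrt{\mathcal V}\le-\lambda\sqrt{\mathcal V}+C|\sigma|$, which gives (7). Under (W), Itô's formula gives $\frac{\mathrm d}{\mathrm dt}\mathrm E\mathcal V\le-2\lambda\alpha\mathrm E\mathcal V+C\alpha^2$, so $\mathrm E\mathcal V\to0$. ∎

### 3.1 White noise

Fix an agent and drop its index. After dividing the state by $\sqrt R$, we may take $R=1$ in all proofs:

$$\mathrm dx=(g(x)+u)\,\mathrm dt+\sqrt q\,\mathrm dW,\qquad \mathrm dY=x\,\mathrm dt+\mathrm dB. \tag{8}$$

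Let $\rho$ be the density of $x_0$. We include $x_0$ and $\omega$, and hence the whole path $W$, in $\mathcal F_0$. If $M$ is a continuous local martingale on $[0,\zeta)$ with $M_0=0$, the exponential supermartingale inequality shows that

$$\Xi=\sup_{t<\zeta}\,(M_t-\varepsilon\langle M\rangle_t)\quad\text{satisfies}\quad \mathrm E[\Xi\mid\mathcal F_0]\le\frac1{2\varepsilon}. \tag{9}$$

The first lemma compares the expansion of the flow with the information supplied by the sensor.

**Lemma 2.** For every algorithm, $t>0$, $m\in\mathbb R$ and measurable $\psi\ge0$,

$$\mathrm E\Big[\frac{\psi(x_t)}{\rho(x_0)}\exp\Big(\int_0^t\big[g'(x)-\tfrac12(x-m)^2\big]\mathrm ds-\int_0^t(x-m)\,\mathrm dB\Big);\,t<\zeta\Big]\le\int_{\mathbb R}\psi . \tag{10}$$

*Proof.* Let $\tau=\zeta\wedge\inf\{s:|x_s|\ge N\}$. Define $\mathrm Q$ by the density
$$\exp\Big(-\int_0^{t\wedge\tau}(x-m)\,\mathrm dB-\tfrac12\int_0^{t\wedge\tau}(x-m)^2\mathrm ds\Big).$$
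Under $\mathrm Q$, the process $V_s=B_s+\int_0^{s\wedge\tau}(x-m)$ is a Brownian motion on $[0,t]$, and $x_0$ is independent of $(V,\omega)$.

On $\{t<\tau\}$ we have $Y_s=V_s+ms$. Hence $x_s=\Phi_s(x_0)$ there, where $\Phi$ is the flow of (8) with the continuous forcing $\int u+\sqrt qW$ computed from $(V,\omega)$. On its domain, $\Phi_t$ is increasing and $\Phi_t'=\exp\int_0^tg'(\Phi_s)\,\mathrm ds$. The left side of (10), restricted to $\{t<\tau\}$, is therefore at most
$$\mathrm E_{\mathrm Q}\int\psi(\Phi_t(\xi))\Phi_t'(\xi)\,\mathrm d\xi\le\int\psi.$$
Let $N\to\infty$. ∎

For the converse we need a controller that wastes almost no information. In the next two lemmas, $|g(x)|\le C(1+|x|^3)$. The control $u$ and a target $m$ with $|m|\le D_1$ are piecewise constant and adapted to $V=Y-\int m$. Put
$$e=x-m,\qquad \mathcal E_t=\int_0^te^2\,\mathrm ds,\qquad \Lambda_t=\exp\Big(\int_0^te\,\mathrm dV-\tfrac12\mathcal E_t\Big).$$
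Since $|g(x)|\le C(1+x^2)(1+|x|)$, Gronwall's inequality shows that blow-up forces $\mathcal E_t\to\infty$. From time $\zeta$ on, set $\mathcal E=\infty$ and $\Lambda=0$.

Let $\mathrm Q$ now denote the reference model in which $V$ is a Brownian motion independent of $\theta=(x_0,W)$. Let $Z$ be the optional projection of $\Lambda$ onto the filtration of $V$, that is, its average over $\theta$. It is a càdlàg $\mathrm Q$-supermartingale that depends only on the readings. By localization and Girsanov's theorem, $\mathrm E[X;\tau<\zeta]=\mathrm E_{\mathrm Q}[X\Lambda_\tau]$ for bounded stopping times $\tau$ and $\mathcal F_\tau$-measurable $X\ge0$. If $\tau$ and $X$ depend only on $V$, this becomes

$$\mathrm E[X;\tau<\zeta]=\mathrm E_{\mathrm Q}[XZ_\tau]. \tag{11}$$

Below, $C$ and $c$ depend only on $g$, $D$, $D_1$, an upper bound for $q$, and the quadratic $p$ of Lemma 4.

**Lemma 3.** There are $C_1,c>0$ with the following property. For every $\delta\in(0,1)$, constant target $m$ and law of $x_0$, there are $h\in(0,\delta]$ and a deterministic piecewise constant control such that
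$$\tau=h\wedge\inf\{t:|Z_t-1|\ge C_1\delta\}\quad\text{satisfies}\quad\mathrm E[\tau+\mathcal E_\tau]\ge c\delta .$$

*Proof.* **Step 1: the control.** Let $\varphi(\xi)=\xi^2/(1+\xi^2)$. The function
$$h\mapsto h+\min_\beta\mathrm E\,\varphi\big(\sqrt h\,(x_0-m-\beta)\big)$$
is concave and strictly increasing, and it tends to $0$ as $h\downarrow0$. The minimum is attained, because the expectation is less than $1$ and tends to $1$ as $|\beta|\to\infty$. Choose $h$ so that the value is $\delta$. Let $\beta$ be the least minimizer, and put $\xi=\sqrt h(x_0-m-\beta)$. Then

$$h+\mathrm E\varphi(\xi)=\delta,\qquad \mathrm E\varphi'(\xi)=0 . \tag{12}$$

With $h'=h^2/(1+|\beta|)^3$, apply $u=-\beta/h'$ on $[0,h')$ and $u=0$ afterwards.

For $t\in[0,1]$, write $\sqrt h\,e(ht)=b(t)+d(t)$, where $d(t)=\sqrt h\beta(1-ht/h')_+$. Let $\|\cdot\|$ be the norm of $L^2[0,1]$. Then $\|d\|\le h$ and $\int_0^1|d|^3\le h$. Hence (8) gives

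$$|b(t)-\xi|\le C\int_0^t|b|^3+h\Omega,\qquad \Omega=C\Big(1+h^{-1/2}\max_{[0,h]}|W|\Big). \tag{13}$$

The variable $\Omega$ is integrable and independent of $\xi$, and its law does not depend on $h$. Put $\hat V(t)=V(ht)/\sqrt h$. Given $\theta$, the function $f=b+d$ is deterministic, and
$$\mathcal E_h=\|f\|^2,\qquad \Lambda_h=\exp\Big(\int_0^1f\,\mathrm d\hat V-\tfrac12\|f\|^2\Big).$$

**Step 2: early stopping is unlikely under $\mathrm Q$.** We claim that

$$\mathrm E_{\mathrm Q}\big[\,|\Lambda_h-1-\tfrac12\varphi'(\xi)\hat V(1)|\ \big|\ \theta\big]\le C(\varphi(\xi)+h\Omega). \tag{14}$$

The left side is at most $3$, so we may assume that $|\xi|$ and $h\Omega$ are below a small constant. Then (13) gives $|b|\le2(|\xi|+h\Omega)$, and so
$$\|f-\xi\|+\|f\|^2\le C(\xi^2+h\Omega).$$
The conditional second moment of $\Lambda_h-1-\int f\,\mathrm d\hat V$ is $\exp(\|f\|^2)-1-\|f\|^2\le C\|f\|^4$. Also $|\xi-\frac12\varphi'(\xi)|\le C\xi^2$. This proves (14).

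Average over $\theta$. By (12) the linear term cancels, and $\mathrm E_{\mathrm Q}|Z_h-1|\le C\delta$. Since $\mathrm E_{\mathrm Q}Z_\tau\le1$ and $(1-Z)_+$ is a submartingale,
$$\mathrm E_{\mathrm Q}|Z_\tau-1|\le2\,\mathrm E_{\mathrm Q}(1-Z_\tau)_+\le2C\delta .$$
Taking $C_1=100C$ gives $\mathrm Q(\tau<h)\le1/50$.

**Step 3: the lower bound.** When $\Lambda$ is stopped at the time $\mathcal E$ reaches $1$, its conditional second moment is at most $\mathrm e$. The Cauchy–Schwarz inequality gives
$$\mathrm P(\tau<h,\ \mathcal E_\tau\le1\mid\theta)\le\sqrt{\mathrm e/50}<1/4.$$
Therefore $\mathrm E[\tau+\mathcal E_\tau\mid\theta]\ge\frac34\min\{1,h+\mathcal E_h\}$.

Let $\Omega_0$ be a median of $\Omega$. On $\{\Omega\le\Omega_0\}$ we claim that $h+\mathcal E_h\ge c(h+\varphi(\xi))$. This is clear if $|\xi|\le4h\Omega_0$. Otherwise (13) gives $|b(t)-\xi|\le|\xi|/2$ for $t\le1\wedge(c/\xi^2)$. Then $\|b\|^2\ge c\varphi(\xi)$, and the claim follows from $\mathcal E_h\ge\frac12\|b\|^2-h^2$. Taking expectations and using (12) completes the proof. ∎

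The next lemma combines a quantized observer, as in data-rate theory [24], with the principle that a code length bounds a mixture likelihood [25]. The observer appears only in the analysis.

**Lemma 4.** Let $p\ge0$ be a quadratic with $g'\le p$, and let $\varepsilon\in(0,1)$. There is a nonnegative $\mathrm Q$-supermartingale $Z'$, adapted to $V$ and with $Z'_0=1$, such that $\mathrm P$-almost surely, for $t\le T$ and $t<\zeta$,

$$\log Z'_t\ge\int_0^t\big[\tfrac12e^2-p(x)-C\varepsilon(1+e^2)\big]\mathrm ds-\Gamma_T . \tag{15}$$

Here $\Gamma_T\ge0$ and $\mathrm E\Gamma_T\le C'+C\varepsilon A_\varepsilon(q)T$, where $C'$ does not depend on $T$, $u$ or $m$. Moreover, $1\le A_\varepsilon(q)<\infty$, $A_\varepsilon(0)=1$, and $A_\varepsilon(q)\to1$ as $q\to0$.

*Proof.* Put $L=1/\varepsilon$, $H=1/\varepsilon^2$, $\Delta=\varepsilon\mathrm e^{-L}/4$ and $\bar p(v)=\max_{|v'-v|\le\varepsilon}p(v')$. A random *word* consists of the following independent symbols:

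- an integer $j_0$, with probability $2^{-|j_0|}/3$;
- positive integers $a_0,a_1,\dots$, each with probability $2^{-a_l}$;
- integers $j_1,j_2,\dots$, each uniform on $\{|j|\le2\mathrm e^L\}$, a set with at most $\mathrm e^{L+2}$ elements.

A word defines a path $\tilde x$ that starts at $j_0\Delta$ and obeys $\dot{\tilde x}=g(\tilde x)+u$ during successive periods. A period that begins in $[lH,(l+1)H)$ ends when the integral of $\bar p(\tilde x)+\varepsilon a_l$ over it reaches $L$. Its length is thus at most $H/a_l$. At the end of the $k$th period, $\tilde x$ jumps by $j_k\Delta$. Let $Z'$ be the average over words of the stochastic exponential of $\int(\tilde x-m)\,\mathrm dV$, taken as zero once $\tilde x$ ceases to exist.

We select a word that follows the true state. Let $a_l$ be the least positive integer such that $\sqrt q|W_t-W_s|\le\Delta$ whenever $s,t\in[lH,(l+2)H]$ and $|t-s|\le H/a_l$. For $q>0$, the reflection principle gives
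$$\mathrm P(a_l>j)\le Cj\exp\big(-cj\Delta^2/(qH)\big).$$
So $A_\varepsilon(q)=\mathrm Ea_l$ has the stated properties. Choose $j_0$ with $|x_0-j_0\Delta|\le\Delta$.

Suppose that $|x-\tilde x|\le\Delta$ at the start of a period. Let $w$ be the increment of $\sqrt qW$ since then, so that $|w|\le\Delta$, and let $d=x-\tilde x-w$. As long as $|x-\tilde x|\le\varepsilon$, we have
$$\tfrac{\mathrm d}{\mathrm dt}|d|\le\bar p(\tilde x)(|d|+\Delta)\qquad\text{whenever }|d|\ge\Delta.$$
Hence $|x-\tilde x|\le2\Delta\mathrm e^L=\varepsilon/2$ throughout the period. An admissible $j_k$ therefore restores $|x-\tilde x|\le\Delta$. The selected path is adapted, because $W$ is $\mathcal F_0$-measurable.

The number of periods completed by time $t\le T$ is at most
$$\frac1L\Big(\int_0^t\bar p(\tilde x)\,\mathrm ds+2\varepsilon H\sum_{l\le T/H}a_l\Big).$$
The symbols used up to time $t$ thus have probability at least $\mathrm e^{-\ell_t}$, where
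$$\ell_t=3+\frac{|x_0|}\Delta+(1+2\varepsilon)\int_0^t\bar p(\tilde x)\,\mathrm ds+(1+6\varepsilon H)\sum_{l\le T/H}a_l .$$

There are only countably many finite strings of symbols, so we may keep the selected string alone in the average defining $Z'$. With $\tilde e=\tilde x-m$ and $\mathrm dV=e\,\mathrm dt+\mathrm dB$, this gives
$$\log Z'_t\ge-\ell_t+\int_0^t\tilde e\,\mathrm dB+\tfrac12\int_0^t\big[e^2-(e-\tilde e)^2\big]\mathrm ds .$$
Now use $|e-\tilde e|\le\varepsilon$ and $(1+2\varepsilon)\bar p(\tilde x)\le p(x)+C\varepsilon(1+e^2)$, and apply (9) to $-\int\tilde e\,\mathrm dB$. We obtain (15) with
$$\Gamma_T=3+|x_0|/\Delta+(1+6\varepsilon H)\sum_{l\le T/H}a_l+\Xi .$$
Its mean satisfies the stated bound. ∎

**Theorem 1.** Consider model (W).

(a) If $\liminf_{|x|\to\infty}g_i'(x)/x^2>1/(2R_i)$ for some $i$, then every algorithm has $\mathrm P(\zeta\le T)>0$ for every $T>0$. If $g_i'(x)\ge\kappa x^2$ for all $x$, with $2\kappa R_i>1$, then every algorithm has $\zeta<\infty$ almost surely.

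(b) If $\limsup_{|x|\to\infty}g_i'(x)/x^2<1/(2R_i)$ and $|g_i(x)|\le C(1+|x|^3)$ for all $i$, then for every $q\ge0$ some distributed algorithm has $\zeta=\infty$ almost surely and $J_i<\infty$ for all $i$.

For a quadratic $p$ whose $x^2$-coefficient $\kappa$ satisfies $2\kappa R<1$, define

$$\mathcal J(p,R)=\min_{m\in\mathbb R}\Big\{(m-x^*)^2+\frac{2R\,p(m)}{1-2\kappa R}\Big\}. \tag{16}$$

The minimum is attained at $m^*=(1-2\kappa R)x^*-Rp'(0)$.

**Theorem 2.** Consider model (W), and let $p_i$ be quadratics with $x^2$-coefficients $\kappa_i<1/(2R_i)$.

(a) If $g_i'\ge p_i$, then every algorithm has $J_i\ge\mathcal J(p_i,R_i)$.

(b) Suppose that $g_i'\le p_i$, $p_i\ge0$ and $|g_i(x)|\le C(1+|x|^3)$ for all $i$. For every $\gamma>0$ there is $q_0>0$ such that, for each $q\in[0,q_0]$, some distributed algorithm has $J_i\le\mathcal J(p_i,R_i)+\gamma$ for all $i$.

In particular, suppose that each $g_i$ is a nondecreasing polynomial of degree at most three, with $x^3$-coefficient $K_i<1/(6R_i)$. Then the infimum of $J_i$ over all algorithms equals $\mathcal J(g_i',R_i)$ for $q=0$ and tends to this value as $q\to0$.

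*Proof of Theorem 1(a).* There are $\varepsilon>0$ and $b\ge0$ with $g'(x)\ge(\frac12+2\varepsilon)x^2-b$. Take $m=0$, $\mathcal E_t=\int_0^tx^2\,\mathrm ds$ and $\psi(x)=(x^2+1/T)^{-1}$, so that $\int\psi=\pi\sqrt T$. Let $\Xi$ be as in (9) with $M=\int x\,\mathrm dB$. The exponent in (10) is at least $\varepsilon\mathcal E_t-\Xi-bt$. By the Cauchy–Schwarz inequality,
$$(\zeta\wedge T)^2\le\int_0^{\zeta\wedge T}\mathrm e^{\varepsilon\mathcal E_t}\psi(x_t)\,\mathrm dt\ \cdot\int_0^{\zeta\wedge T}\mathrm e^{-\varepsilon\mathcal E_t}\Big(x_t^2+\frac1T\Big)\mathrm dt .$$
The last integral is at most $1+1/\varepsilon$. Integrating (10) over $t\in[0,T]$ therefore gives
$$\mathrm E\Big[\frac{\mathrm e^{-\Xi}}{\rho(x_0)}(\zeta\wedge T)^2\Big]\le\pi(1+1/\varepsilon)\,T^{3/2}\mathrm e^{bT}.$$

If $\zeta>T$ almost surely, then (9) and Jensen's inequality bound the left side below by $T^2\mathrm e^{-1/(2\varepsilon)}\mathrm E[1/\rho(x_0)]=\infty$. This contradiction proves the first claim. For the second, take $b=0$, divide by $T^2$ and let $T\to\infty$. This gives $\mathrm P(\zeta=\infty)=0$. ∎

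*Proof of Theorem 2(a).* Suppose that $J<\infty$. Then $\mathrm Ex_T^2$ is bounded along some sequence $T\to\infty$. Jensen's inequality in (10), with $\psi(x)=1/(1+x^2)$, gives
$$\mathrm E\int_0^T\big[p(x)-\tfrac12(x-m)^2\big]\mathrm dt\le\log\big(\pi\sup\rho\cdot(1+\mathrm Ex_T^2)\big).$$
Let $m_T$ and $v_T$ be the mean and variance of $x$ at an independent uniform time in $[0,T]$. Choosing $m=m_T$ gives $p(m_T)-(\frac12-\kappa)v_T\le o(1)$ along the sequence. The average error $(m_T-x^*)^2+v_T$ is therefore at least $\mathcal J(p,1)-o(1)$. ∎

*Proof of Theorems 1(b) and 2(b).* Under the hypothesis of Theorem 1(b), take $p=\kappa x^2+C\ge g'$ with $0\le\kappa<1/2$. Thus in both cases $g'\le p$, $p\ge0$ and $\kappa<1/2$.

**Step 1: the algorithm.** Run (5) with $\alpha=(1+t)^{-1/2}$. For each integer $j\ge0$, let $m_j$ be given by the formula for $m^*$, with $x^*$ replaced by the projection of the agent's $r(j)$ onto $[-D,D]$. The $m_j$ are uniformly bounded and independent of $(x_0,W,B)$. By Lemma 1, $\mathrm E|m_j-m^*|\to0$. We condition on this sequence until the end of Step 4.

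Take $\varepsilon$ so small that the integrand in (15) is at least $ce^2-C$. Take $\delta\le\varepsilon$ with $\eta=C_1\delta\le1/2$.

The agent works in cycles, starting at $t_0=0$. At time $t_k$ it sets $m=m_{\lfloor t_k\rfloor}$ and applies Lemma 3 to the conditional law of $x(t_k)$ given its readings. The cycle ends at $t_{k+1}=t_k+\tau$. By the Bayes formula and the independent increments of $W$, the process called $Z$ in Lemma 3 is $Z_{t_k+\cdot}/Z_{t_k}$. When only finitely many cycles are considered, we apply Lemma 4 with $u=0$ and $m$ constant afterwards.

**Step 2: no blow-up within a cycle.** Suppose inductively that $t_k<\zeta$ almost surely and that $(1-\eta)^k\le Z\le(1+\eta)^k$ on $[0,t_k]$. Then $Z\le(1+\eta)^{k+1}$ before $t_{k+1}$. Let $\tau_N$ be the first time at which $Z'>N$. By (11) and the maximal inequality for $Z'$,
$$\mathrm P(\tau_N<\zeta\wedge t_{k+1})\le(1+\eta)^{k+1}/N .$$
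So $Z'$ is almost surely bounded on $[0,\zeta\wedge t_{k+1})$. On $\{\zeta\le t_{k+1}\}$, however, $\mathcal E_t\to\infty$, and (15) forces $Z'_t\to\infty$. Hence $t_{k+1}<\zeta$ almost surely.

By (11), $\mathrm E_{\mathrm Q}Z_{t_{k+1}}=1$. The process $Z$ stopped at $t_{k+1}$ is therefore a Brownian martingale, and so it is continuous. Thus $\Theta_k=Z_{t_{k+1}}/Z_{t_k}$ lies in $[1-\eta,1+\eta]$, and the induction continues.

**Step 3: the cycles do not accumulate.** Conditionally on the readings up to $t_k$,
$$\mathrm E\log\Theta_k=\mathrm E_{\mathrm Q}[\Theta_k\log\Theta_k]\le\mathrm E_{\mathrm Q}(\Theta_k-1)^2\le C\delta^2 .$$
By Lemma 3, the conditional mean increment of $t+\mathcal E_t$ over the cycle is at least $c\delta$. Let $N_T$ be the first index with $t_{N_T}\ge T$, and now write $\tau=t_{N_T\wedge k}\le T+1$. Summing over cycles gives

$$c\delta\,\mathrm E[N_T\wedge k]\le\mathrm E[\tau+\mathcal E_\tau],\qquad \mathrm E\log Z_\tau\le C\varepsilon\,\mathrm E[\tau+\mathcal E_\tau]. \tag{17}$$

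Let $Z''$ be any nonnegative $\mathrm Q$-supermartingale adapted to $V$ with $Z''_0=1$. By (11), $\mathrm E[Z''_\tau/Z_\tau]\le1$. Jensen's inequality gives

$$\mathrm E\log Z''_\tau\le\mathrm E\log Z_\tau . \tag{18}$$

Take $Z''=Z'$. Since $\log Z_\tau$ is bounded, (15) first shows that $\mathrm E\mathcal E_\tau<\infty$. Together with (17), it then gives

$$\mathrm E\int_0^\tau\big[\tfrac12e^2-p(x)\big]\mathrm dt\le C\varepsilon\,\mathrm E[\tau+\mathcal E_\tau]+C'+C\varepsilon A_\varepsilon(q)(T+1). \tag{19}$$

For small $\varepsilon$, this bounds $\mathrm E\mathcal E_\tau$ uniformly in $k$. By (17), $\mathrm EN_T<\infty$. Thus $t_k\to\infty$ and $\zeta=\infty$ almost surely.

**Step 4: the error.** Let $w$ be adapted to $V$, with $|w|\le C$. Apply (18) to
$$Z''=\exp\Big(\pm\sqrt\varepsilon\int w\,\mathrm dV-\frac\varepsilon2\int w^2\,\mathrm dt\Big).$$
Together with (17), this gives

$$\Big|\mathrm E\int_0^\tau we\,\mathrm dt\Big|\le C\sqrt\varepsilon\,\mathrm E[\tau+\mathcal E_\tau]. \tag{20}$$

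By dominated convergence, (19) and (20) also hold for $\tau=t_{N_T}\in[T,T+1]$.

Insert $p(x)=p(m)+p'(m)e+\kappa e^2$ into (19), and use (20) with $w=p'(m)$. After averaging over $(m_j)$, we obtain
$$\big(\tfrac12-\kappa-C\sqrt\varepsilon\big)\,\mathrm E\mathcal E_\tau\le\big(p(m^*)+C\sqrt\varepsilon A_\varepsilon(q)\big)T+o(T).$$
Finally, expand $(x-x^*)^2=e^2+2(m-x^*)e+(m-x^*)^2$ and use (20) with $w=m-x^*$. For small $\varepsilon$,
$$J\le\mathcal J(p,1)+C\sqrt\varepsilon\,A_\varepsilon(q).$$
This is finite for every $q$, which proves Theorem 1(b). For $q\le1$ the constant $C$ is uniform. Choosing first $\varepsilon$ and then $q_0$ proves Theorem 2(b). ∎

**Remark 2.** For a cubic drift, the expansion rate $3Kx^2$ and the largest information rate $x^2/(2R)$ are both quadratic in the state, which explains the constant $1/6$. The difficulty lies in attaining it, because any delay in reacting can cause blow-up. In Lemma 3, a cycle consumes time and signal energy of order at least $\delta$, but it wastes only $O(\delta^2)$ information. This holds for every conditional law, even one without moments. The resulting controller is infinite-dimensional, since it propagates that law.

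### 3.2 Noise of finite power

Choose a nondecreasing $C^1$ function $G_i$ with $G_i(v)\ge1+\max_{|x|\le v}|g_i'(x)|$. Run (5) with $\alpha=1$, and set

$$u_i=-g_i(r_i)-\frac{y_i-r_i}{\vartheta_i},\qquad \vartheta_i(t)=\inf_{0\le s\le t}\Big\{\frac1{8G_i\big(|r_i(s)|+3|y_i(s)-r_i(s)|\big)}+\frac{t-s}8\Big\}. \tag{21}$$

The gain $1/\vartheta_i$ rises at once after a large reading and then relaxes gradually.

**Theorem 3.** Under (S), for arbitrary $g_i\in C^1(\mathbb R)$ and sufficiently small $\chi$, the distributed algorithm (5), (21) achieves exponential NOS stability in the second moment.

*Proof.* Drop the index $i$. The input (21) is locally Lipschitz in the past of $x$ in the supremum norm. Hence a unique solution exists for as long as $x$ stays bounded. Put
$$e=x-x^*,\qquad \nu=|\sigma^0|+|\sigma^1|+|r-x^*|,$$
$$w(v)=\frac1{8G(|x^*|+v)},\qquad \mu=\vartheta\wedge w(|e|).$$
Where $e\ne0$,
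$$\tfrac{\mathrm d}{\mathrm dt}|e|\le|g(x)-g(r)|+\nu-(|e|-\nu)/\vartheta .$$

Since $8\mu\max\{G(|x|),G(|r|)\}\le1$, the first two terms multiplied by $\mu$ sum to at most $(|e|+2\nu)/8$. For the last term there are two cases.

- If $\nu\le|e|/2$, then $|x^*|+|e|\le|r|+3|y-r|$. Hence $\mu=\vartheta$, and the term multiplied by $\mu$ equals $\nu-|e|$.
- If $\nu>|e|/2$, the term multiplied by $\mu$ is at most $\nu\le3\nu-|e|$.

In both cases,

$$\mu\,\tfrac{\mathrm d}{\mathrm dt}|e|\le-\tfrac78|e|+4\nu . \tag{22}$$

By (7), $\nu(s)\le C_0\mathrm e^{-\lambda s}+\bar\nu(s)$, where
$$\bar\nu(s)=C|\sigma(s)|+C\int_{-\infty}^s\mathrm e^{-\lambda(s-s')}|\sigma(s')|\,\mathrm ds'.$$
This process is stationary and locally bounded, and $\mathrm E\bar\nu^2\le CS$.

Let $C_2=\max\{8C_0,|e(0)|\}$. For $a>0$, put $a(s)=a+C_2\mathrm e^{-\lambda s}$. Suppose that $|e(t)|>a(t)$, and let $s_0<t$ be the last time at which $|e(s_0)|=a(s_0)$. On $[s_0,t]$, consider
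$$\Psi(s)=\int_{a(s)}^{|e(s)|}\big(\vartheta(s)\wedge w(v)\big)\,\mathrm dv .$$
The function $\vartheta(s)-s/8$ is nonincreasing, so the variation of $\vartheta$ contributes at most $\frac18|e|\,\mathrm ds$ to $\mathrm d\Psi$. The moving lower limit also contributes at most $\frac18|e|\,\mathrm ds$, because $\vartheta\le1/8$ and $|\dot a(s)|\le|e(s)|$. With (22),
$$\mathrm d\Psi\le(4\nu-\tfrac12|e|)\,\mathrm ds\le(4\bar\nu-\tfrac12a)\,\mathrm ds .$$

Since $\Psi(s_0)=0<\Psi(t)$, the average of $\bar\nu$ over $[s_0,t]$ exceeds $a/8$. As $a>0$ was arbitrary,
$$|e(t)|\le C_2\mathrm e^{-\lambda t}+8\sup_{0\le s<t}\frac1{t-s}\int_s^t\bar\nu .$$
The right side is locally bounded, so $\zeta=\infty$. Wiener's theorem now gives (6). ∎

Stationarity entered only through the maximal inequality. The next theorem shows that it cannot be dropped, whatever deterministic algorithm is used.

**Theorem 4.** Consider model (P).

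(a) If every $g_i'$ is bounded above, some distributed algorithm achieves exponential NOS stability in the second moment.

(b) Suppose that $g_i'(x)\to+\infty$ as $|x|\to\infty$ for some $i$. Fix the initial states and any deterministic algorithm that has global solutions for all bounded piecewise continuous noises. Then $\mathrm E\,x_i(t)^2$ is unbounded over $t\in[0,3]$ and noises with $S\le1$. This holds even among noises with finitely many bounded paths, all vanishing after time $3$.

*Proof.* (a) Run (5) with $\alpha=1$. Take $u_i=\dot r_i-g_i(r_i)-k_i(y_i-r_i)$ with $k_i=1+(\sup g_i')_+$. Then $\frac{\mathrm d}{\mathrm dt}|x_i-r_i|\le-|x_i-r_i|+C|\sigma|$. Together with (7) and Minkowski's inequality, this gives (6).

(b) Only $\sigma_i^0$ and $\sigma_i^1$ will be nonzero, and we drop the index. Suppose that the second moments are bounded by $M^2$, with $M\ge1$. A deterministic noise bounded by $A\ge1$ can be applied with probability $A^{-2}$. Its trajectory therefore satisfies $|x|\le MA$ on $[0,3]$. Let $x^0$ be the noise-free trajectory, so that $|x^0|\le M$. Fix $[a,b]\subset[2,3]$ with $a<b$, and let $A$ be large.

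*A hidden excursion.* Solve $\dot d=g(x^0+d)-g(x^0)+A$ backwards from $d(a)=A$. Since $g$ is bounded below on $[-M,\infty)$, we have $\dot d\ge A/2$ while $d\ge0$. Hence $d$ reaches zero at some time $a'\ge0$.

Apply $\sigma^0=A$ and $\sigma^1=-d$ on $[a',a)$, and no noise elsewhere. Up to time $a$, the readings are those of the noise-free run. The resulting trajectory $x^1$ satisfies $x^1(a)=x^0(a)+A$ and $|x^1|\le2MA$ on $[0,3]$.

*A false alarm.* Let $x^2$ solve the undisturbed plant equation from $x^2(a)=x^0(a)$, under the input of the preceding run. Let $s$ be the first time at which $|x^2|=A$, or $b$ if that is earlier. Apply $\sigma^1=x^1-x^2$ on $[a,s)$ and no other noise. This reproduces the readings of the preceding run, so the closed-loop state equals $x^2$ on $[a,s]$. The noise is bounded by $3MA$.

Let $k_A$ be the infimum of the averages of $g'$ over intervals of length at least $A$. Then $k_A\to\infty$ as $A\to\infty$, and
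$$A\mathrm e^{k_A(s-a)}\le x^1(s)-x^2(s)\le3MA .$$
Thus $s<b$ for large $A$. By continuity, the closed-loop state satisfies $|x|\ge A/2$ on a nondegenerate closed subinterval of $[s,b]$.

*Iteration.* Starting from $I_1=[2,3]$, we obtain nested intervals $I_k$ and numbers $A_k\ge2^k$. The $k$th false alarm vanishes outside $I_k\setminus I_{k+1}$, is bounded by $3MA_k$, and forces $|x|\ge A_k/2$ on $I_{k+1}$.

For $k\le N$, choose the $k$th false alarm with probability $(3MA_k)^{-2}$. With the remaining probability, apply no noise. The false alarms occupy disjoint sets of times, so $S\le1$. Yet $\mathrm Ex(t)^2\ge N/(36M^2)$ on $I_{N+1}$, which exceeds $M^2$ for large $N$. ∎

**Remark 3.** The formal noise hypotheses of [6] are a mean-power bound and a weak law of large numbers for $|\sigma|^2$. The noises in Theorem 4(b) satisfy both. Under those hypotheses, some growth restriction, such as the Lipschitz condition of [6], is therefore unavoidable for deterministic algorithms in model (3). Theorem 3 shows that strict stationarity removes the need for one, without any assumption of independence, zero mean or ergodicity.

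## 4 Applications to the average consensus problem

Let agent $i$ hold a number $b_i\in[-D,D]$, and put $f_i(x)=\frac12(x-b_i)^2$. Then $x^*$ is the average $\bar b$ of the $b_i$.

**Corollary 1.** Let $g_i(x)=Kx^3+ax$ with $K>0$ and $a\ge0$, and let $R_i=R$ for all $i$.

1. Under (W) with $6KR>1$, every algorithm blows up almost surely.
2. Under (W) with $6KR<1$, finite error is achievable by a distributed algorithm. The optimal error equals (2), with $x^*=\bar b$, for $q=0$ and in the limit $q\to0$.
3. Under (S), exponential NOS stability in the second moment is achievable for every $K$.
4. Under (P), no deterministic algorithm achieves it for any $K>0$.

*Proof.* Apply Theorems 1–4. For $p(x)=3Kx^2+a$, the minimizer in (16) is $m^*=(1-6KR)\bar b$, and substitution gives (2). ∎

**Remark 4.** The near-optimal agents aim at $(1-6KR)\bar b$ rather than at $\bar b$. They accept a bias in order to operate where the dynamics are less unstable. At $K=0$, formula (2) reduces to the classical linear value $2Ra$; compare [13].

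## 5 Example

The following values come from the formulas above, not from a simulation. The consensus example of [6] has average $0.9375$ and uses band-limited white noise of intensity $0.05$. Take these values for $\bar b$ and $R$, with $a=1$ and $q=0$.

Under white noise, the critical coefficient is $K=10/3$. For $K=2$, the optimal error is about $0.777$, and it is approached by aiming at $0.375$. For $K=4$, every algorithm blows up almost surely.

Now replace the white noise by sampled-and-held Gaussian noise with any positive holding time and a uniformly random phase. This noise satisfies (S), so algorithm (5), (21) succeeds for every $K$.

The thresholds concern expanding drifts. The FitzHugh–Nagumo drift $-x(1-x)^2$ used in [6] is not globally Lipschitz, but its slope is at most $1/3$. It lies on the solvable side in all three models.

## 6 Conclusion

For scalar agents with known drifts, the nonlinearity that distributed optimization can tolerate depends on the noise model. A mean-power bound alone rules out slopes tending to $+\infty$ for deterministic algorithms. White sensor noise gives the critical slope $x^2/(2R)$ among drifts of at most cubic growth. Strictly stationary noise with finite power and piecewise continuous paths imposes no limit. For nondecreasing cubic drifts and vanishing plant noise, the optimal white-noise error has a closed form. We have not settled the boundary case $6KR=1$, the exact error for positive plant noise or nonmonotone drifts, or the case of vector states.
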